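# One Token Suffices: A Short Proof for Online Locally Private Data Analytics

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Wang, Li, Xin, and Yang showed that the mean of $n$ binary streams, each with $d$ coordinates, $T$ timestamps and at most $s$ changes, can be tracked online under local $\epsilon$-differential privacy. For $\epsilon=O(1)$, their estimator is unbiased and has total mean squared error $O(dTs\log^2T/(n\epsilon^2))$. Each user needs $O(d)$ memory, $O(dT)$ time and $O(dT/s)$ transmitted symbols. Their proof analyzes an exponential mechanism on signed subsets and then simulates it online.

We prove the same theorem with a simpler mechanism. A user reports one random position in every block of $s$ entries. All reported signs are fair coins, except for at most one randomized response. Privacy follows by conditioning, and the error analysis reduces to one product of three probabilities.

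## 1 INTRODUCTION

A server that monitors a population wants fresh statistics at every timestamp, while each user wants a single privacy budget to cover her whole history. When the data change at most $s$ times, a dyadic hierarchy reduces this task to privatizing an $s$-sparse vector whose entries arrive one at a time [5]. The difficulty is to achieve three things together:

1. **Variance linear in $s$.** Reporting on one of the $s$ changes is easy to analyze, but gives variance of order $s^2/\epsilon^2$ per entry [5].
2. **Unbiased online answers.** An entry must be answered before the later non-zero entries are known.
3. **Few messages.** A vector of length $D$ should cost $O(D/s)$ symbols.

The ExSub mechanism of Wang et al. [10] achieves all three. Its analysis expresses three inclusion probabilities through sums of binomial coefficients, bounds them with two combinatorial inequalities, and tunes the size of the output set. Nested sequential samplers then reproduce the output distribution online. We show that these steps can be avoided.

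**Table 1: Online mechanisms for ternary vectors of length $D$ with at most $s\le D$ non-zero entries, for $\epsilon\le1$.**

| approach | variance per entry | symbols | main step of the analysis |
|---|---|---|---|
| Erlingsson et al. [5] | $O(s^2/\epsilon^2)$ | $D$ | one randomized response |
| FutureRand [8] | $O(s/\epsilon^2)$ | $D$ | product noise corrected outside a Hamming annulus |
| ExSub [10] | $O(s/\epsilon^2)$ | $O(D/s)$ | binomial sums and an online simulation |
| this work | $O(s/\epsilon^2)$ | $\le\lceil D/s\rceil$ | one randomized response and identity (4) |

### 1.1 Our Contributions

Throughout, let
$$H=\lfloor\log_2T\rfloor+1,\qquad \eta=\frac{e^\epsilon-1}{e^\epsilon+1}.$$

**Theorem 1.1.** *Let $\epsilon>0$, and let $s\in[dT]$ be a known integer. Suppose that user $j\in[n]$ receives $\mathbf x_{j,t}\in\{0,1\}^d$ at timestamp $t\in[T]$, and put $\mathbf x_{j,0}=\mathbf 0$. There is an online protocol with the following properties.*

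*(a) It is locally $\epsilon$-differentially private over all streams, including the timing of its messages.*

*(b) If $\sum_t\|\mathbf x_{j,t}-\mathbf x_{j,t-1}\|_1\le s$ for every $j$, then at each timestamp $t$ the server obtains an unbiased estimator $\widehat{\mathbf x}_{*,t}$ of $\overline{\mathbf x}_{*,t}=\frac1n\sum_j\mathbf x_{j,t}$, and*
$$\mathbb E\sum_{t=1}^T\|\widehat{\mathbf x}_{*,t}-\overline{\mathbf x}_{*,t}\|_2^2\le\frac{4dTsH^2}{n\eta^2}\le\frac{4dTsH^2}{n}\Big(1+\frac2\epsilon\Big)^2 .$$
*For $\epsilon=O(1)$ and $T\ge2$, this is $O\big(dTs\log^2T/(n\epsilon^2)\big)$.*

*(c) In every execution, each user needs $O(d)$ memory and $O(dT)$ time. She sends one level index and at most $\lceil dT/s\rceil$ symbols, each consisting of an index and a sign.*

This is Theorem 1.1 of [10], with explicit constants. The conventions are those of [10]: the zero initial state (its Section 4), the regime $\epsilon=O(1)$ for the $1/\epsilon^2$ rate (its Theorem 5.3), and communication counted in symbols (its Section 5.3 charges a logarithmic number of bits for each).

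In summary:

- We give a mechanism for sparse vectors that is online by construction, and we compute its first two moments exactly.
- We prove Theorem 1.1 from first principles, in Section 4 and Appendices A and B. No external result is used.
- We obtain a maximum error bound for the same protocol from Bernstein's inequality.

### 1.2 Organization

Section 2 reviews earlier work and Section 3 fixes the model. Section 4 reduces the theorem to a mechanism for sparse vectors, which Section 5 describes. Section 6 concludes, and the appendices prove the statements of Section 5.

## 2 RELATED WORKS

### 2.1 Online Locally Private Protocols

Dyadic trees entered private continual counting through Dwork et al. [4] and Chan et al. [3]. Erlingsson et al. [5] adapted them to the local model by letting each user sample one level. Their user also selects one change in advance, applies randomized response [12] to it, and sends fair signs everywhere else. We take from them both the level sampling and the idea of hiding one informative sign among fair ones.

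Ohrimenko, Wirth, and Wu [8] reduced the variance from order $s^2$ to order $s$ by precomputing correlated noise for all non-zero entries. Their randomizer sends a sign for every entry. ExSub [10] attains the same order of variance while reporting only $O(D/s)$ positions. We keep its reporting rate and its message format.

### 2.2 Offline Locally Private Protocols

When the whole sparse vector is available, the Collision mechanism [11] attains variance $O(s/\epsilon^2)$ for $\epsilon=O(1)$. Zhou et al. [13] obtain nearly optimal maximum error with succinct messages. Both hash all non-zero entries before responding, so they do not directly yield online protocols.

### 2.3 Online Contention Resolution

Our rule for choosing the informative sign is the single-item strategy for Alaei's magician problem [1], applied to blocks. It is now known as the $1/2$-selectable online contention resolution scheme for one item; see [6] and [7, Appendix A.1]. The rule is not ours, although we prove the instance that we need. What is new, to our knowledge, is its use to combine data-independent subsampling with a single randomized response.

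## 3 BACKGROUND

We write $[n]=\{1,\dots,n\}$, and $[\![\cdot]\!]$ for the indicator of a statement. Arithmetic operations and random draws have unit cost, as in [10]. Different users have independent randomness.

**Definition 3.1 (Local $\epsilon$-DP).** A randomizer $K$ is locally $\epsilon$-differentially private if $\mathbb P[K(\mathbf x)=\mathbf z]\le e^\epsilon\,\mathbb P[K(\mathbf x')=\mathbf z]$ for all inputs $\mathbf x,\mathbf x'$ and all transcripts $\mathbf z$. A transcript lists the user's messages together with their timestamps.

A protocol is *online* if the messages and the estimate produced at timestamp $t$ use only data received up to $t$.

*Randomized response* on a sign $\sigma\in\{-1,1\}$ returns $\sigma$ with probability $(1+\eta)/2$ and $-\sigma$ otherwise. Its mean is $\eta\sigma$. We use the relations
$$\frac{1+\eta}{1-\eta}=e^\epsilon,\qquad \frac1\eta=1+\frac{2}{e^\epsilon-1}\le1+\frac2\epsilon .$$

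## 4 THE PROTOCOL OF ONLINE LOCALLY PRIVATE DATA ANALYTICS

This section is the standard reduction of [5, 8, 10]. We describe one user and drop the subscript $j$.

**(1) Residues.** For a level $h\in\{0,\dots,H-1\}$, define
$$\mathbf R_{h,q}=\mathbf x_{q2^h}-\mathbf x_{(q-1)2^h},\qquad 1\le q\le\lfloor T/2^h\rfloor .$$
The residues of one level span disjoint time intervals. For a stream with at most $s$ changes, the triangle inequality therefore gives $\sum_q\|\mathbf R_{h,q}\|_1\le s$.

For a timestamp $t$, put $q_h=\lfloor t/2^h\rfloor$ and $L(t)=\{h: q_h\text{ is odd}\}$. The numbers $t_h=q_h2^h$ descend from $t_0=t$ to $t_H=0$. Moreover, $t_{h+1}=(q_h-1)2^h$ if $q_h$ is odd, and $t_{h+1}=t_h$ otherwise. Telescoping gives
$$\mathbf x_t=\sum_{h\in L(t)}\mathbf R_{h,q_h}.\tag{1}$$

**(2) Reporting.** The user draws $h$ uniformly from $\{0,\dots,H-1\}$ and announces it. She feeds the entries of $\mathbf R_{h,1},\mathbf R_{h,2},\dots$, as they become available, to the Token mechanism of Section 5. The input has length $D=d\lfloor T/2^h\rfloor$. By Theorem 5.2, the server immediately obtains estimates $\widehat{\mathbf R}_{h,q}$ whose entries are unbiased and have second moment $4s/\eta^2$, conditionally on $h$.

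**(3) Answering.** At timestamp $t$, the server forms
$$\widehat{\mathbf x}_t=\begin{cases}H\,\widehat{\mathbf R}_{h,q_h},&\text{if }h\in L(t),\\ \mathbf 0,&\text{otherwise,}\end{cases}\tag{2}$$
and averages these vectors over the users to get $\widehat{\mathbf x}_{*,t}$. The estimate in (2) is available because $q_h2^h\le t$.

**Proof of Theorem 1.1.** *(a)* The level is independent of the data. Given $h$, the length $D$ and the timestamp at which each entry is processed are fixed. Proposition 5.1 then gives privacy.

*(b)* Averaging (2) over $h$ and applying (1) gives $\mathbb E\,\widehat{\mathbf x}_t=\mathbf x_t$. Every coordinate $a\in[d]$ satisfies
$$\mathbb E\big[\widehat{\mathbf x}_t(a)^2\big]=\frac{|L(t)|}{H}\cdot H^2\cdot\frac{4s}{\eta^2}\le\frac{4sH^2}{\eta^2}.\tag{3}$$
Averaging $n$ independent users thus gives variance at most $4sH^2/(n\eta^2)$ per coordinate. Summing over the $dT$ pairs $(a,t)$ proves the bound.

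*(c)* The user stores her vector from the latest multiple of $2^h$, together with the $O(1)$ variables of Algorithm 1. She spends $O(1)$ time per entry and sends at most $\lceil D/s\rceil\le\lceil dT/s\rceil$ symbols. $\square$

## 5 THE TOKEN MECHANISM

The input is a vector $\mathbf v\in[-1,1]^D$, revealed one entry at a time. Ternary entries suffice for Theorem 1.1, but real entries need no extra work.

### 5.1 Mechanism Design

Divide the indices into consecutive blocks $\{1,\dots,s\},\{s+1,\dots,2s\},\dots$, where the last block may extend past $D$. The user samples one position in each block and sends a sign for it. She also holds one *token*. Spending it makes the current sign a randomized response. Every other sign is a fair coin.

In the mechanism of [5], a non-zero entry is the informative one with probability $1/s$, and every entry carries noise. Here that probability is $1/(2s)$, but an entry carries noise only with probability $1/s$. This saves a factor of order $s$ in both variance and communication.

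It remains to treat early and late entries equally, although a late entry may find the token gone. The user compensates by spending more readily as she sees more non-zero entries.

### 5.2 Online Implementation

**Algorithm 1: The Token mechanism with parameters $(D,s,\epsilon)$.**

Start with an unspent token. For each block in turn:

1. Let $k$ be the sum of $|v_i|$ over all earlier blocks, capped at $s$. Draw a position $u$ uniformly from the block.
2. When $v_u$ arrives, if the token is unspent, spend it with probability
$$\frac{s\,|v_u|}{2s-k}.$$
3. If the token was just spent, let $\sigma$ be a randomized response on $\operatorname{sign}(v_u)$. Otherwise let $\sigma$ be a fair sign. Send $(u,\sigma)$.

If $u>D$, steps 2 and 3 are skipped. All draws use fresh randomness, and $k$ is obtained from a running sum. The probability in step 2 is at most $1$ because $k\le s$.

**An example.** Let $s=2$ and $\mathbf v=(1,0,-1,0)$. The token is spent at index 1 with probability $\frac12\cdot\frac12=\frac14$. It therefore survives the first block with probability $\frac34$. It is spent at index 3 with probability $\frac34\cdot\frac12\cdot\frac23$, which is again $\frac14$.

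**Proposition 5.1 (Privacy).** *Algorithm 1 is locally $\epsilon$-differentially private on all of $[-1,1]^D$.*

See Appendix A for the proof.

**Message length.** A symbol can be written in $\lceil\log_2s\rceil+1$ bits, as an offset within its block and a sign. In the protocol of Section 4, it can also be written in $\lceil\log_2d\rceil+1$ bits, since its timestamp identifies the residue. If the level and the positions are drawn from public randomness, each symbol is a single bit. Privacy is unaffected, because the proof conditions on these choices.

### 5.3 Estimating Values

Let $Z_i$ be the sign sent for index $i$, with $Z_i=0$ if $i$ was not sampled. The server's estimate is
$$\widehat v_i=\frac{2s}{\eta}\,Z_i .$$

**Theorem 5.2 (Exact moments).** *If $\|\mathbf v\|_1\le s$, then for every $i\in[D]$,*
$$\mathbb E\,\widehat v_i=v_i\qquad\text{and}\qquad\mathbb E\,\widehat v_i^{\,2}=\frac{4s}{\eta^2}.$$

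See Appendix B for the proof. The boundedness of the estimates also gives a uniform guarantee, proved in Appendix C.

**Corollary 5.3 (Maximum absolute error).** *Assume the hypothesis of Theorem 1.1(b). Let $\beta\in(0,1)$ and $\lambda=\ln(2dT/\beta)$, and suppose $n\ge s\lambda$. With probability at least $1-\beta$,*
$$\max_{t\in[T]}\|\widehat{\mathbf x}_{*,t}-\overline{\mathbf x}_{*,t}\|_\infty\le\frac{5H}{\eta}\sqrt{\frac{s\lambda}{n}} .$$

For $d=1$ and $\epsilon\le1$, this is the rate of [8, Theorem 4.1].

## 6 CONCLUSION AND DISCUSSION

Block sampling and a single randomized response give all the guarantees of the main theorem of [10]. The proof applies unchanged to streams in $[0,1]^d$ with $\sum_t\|\mathbf x_t-\mathbf x_{t-1}\|_1\le s$. We do not address the other results of [10], such as its frequency estimator and shuffle amplification, and we do not claim better constants than ExSub.

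**Discussion on large budgets.** No protocol with the stated communication achieves the $1/\epsilon^2$ rate uniformly as $\epsilon\to\infty$. Take $n=1$, $T=2$ and $s=2d$. All $2^{2d}$ streams are then admissible, while $O(1)$ symbols allow only $d^{O(1)}$ transcripts. If the total mean squared error were below $1/8$, Markov's inequality would show that rounding recovers each stream with probability above $1/2$. That requires more than $2^{2d-1}$ transcripts, which is impossible for large $d$.

## A PROOF OF PRIVACY OF THE TOKEN MECHANISM

The sampled positions have the same distribution for every input, so we may condition on them. They determine the number $m$ of messages, their indices and their timing.

Condition further on where the token is spent, if anywhere. The spending decisions never use the signs. Hence the $m$ signs are conditionally independent, and all are fair except for at most one randomized response. Every sign string therefore has conditional probability in
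$$\big[(1-\eta)2^{-m},\ (1+\eta)2^{-m}\big].$$
This interval does not depend on $\mathbf v$, and averaging over where the token is spent stays within it. The ratio of its endpoints is $e^\epsilon$. $\square$

## B PROOF OF THE MOMENTS OF THE TOKEN MECHANISM

We show, by induction on the blocks, that the token is spent at index $i$ with probability exactly $|v_i|/(2s)$.

Consider the block containing $i$. Since $\|\mathbf v\|_1\le s$, the cap has no effect, and $k$ is the sum of the absolute values in the earlier blocks. Spending at different indices gives disjoint events. By induction, the token is therefore unspent at the start of this block with probability $1-k/(2s)$. Independently, the block's only sampled position is $i$ with probability $1/s$. Thus
$$\mathbb P[\text{token spent at }i]=\Big(1-\frac{k}{2s}\Big)\cdot\frac1s\cdot\frac{s|v_i|}{2s-k}=\frac{|v_i|}{2s}.\tag{4}$$

On this event, $Z_i$ has mean $\eta\operatorname{sign}(v_i)$. Off it, $Z_i$ is zero or a fair sign. Also $Z_i^2=[\![i\text{ is sampled}]\!]$. Hence
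$$\mathbb E Z_i=\frac{\eta v_i}{2s},\qquad \mathbb E Z_i^2=\frac1s .$$
Scaling $Z_i$ by $2s/\eta$ proves the theorem. $\square$

## C PROOF OF THE MAXIMUM ABSOLUTE ERROR BOUND

We use Bernstein's inequality [2, Chapter 2] in the following form. If $Y_1,\dots,Y_n$ are independent and centered, with $|Y_j|\le M$ and $\operatorname{Var}Y_j\le V$, then with probability at least $1-2e^{-\lambda}$,
$$\Big|\frac1n\sum_jY_j\Big|\le\sqrt{\frac{2V\lambda}{n}}+\frac{2M\lambda}{3n}.$$

Fix $(a,t)$ and take $Y_j=\widehat{\mathbf x}_{j,t}(a)-\mathbf x_{j,t}(a)$. By (3), we may use $V=4sH^2/\eta^2$. By (2), $|Y_j|\le2sH/\eta+1$, so we may use $M=3sH/\eta$. Since $s\lambda/n\le1$, the deviation is at most
$$\frac H\eta\Big(\sqrt{\frac{8s\lambda}{n}}+\frac{2s\lambda}{n}\Big)\le\frac{5H}{\eta}\sqrt{\frac{s\lambda}{n}} .$$
A union bound over the $dT$ pairs $(a,t)$ completes the proof. $\square$
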